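# Reducing Two-Clause Linear Recursive Programs to DNF: Logarithmic Proof Depth Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that constant-depth determinate programs with two closed linear recursive clauses are at least as hard to predict as boolean DNF, and that they reduce back to DNF when their proofs have depth $O(\log n)$. We show that this depth bound is optimal for worst-case background knowledge. If proofs may have depth $h(n)$, where $h(n)/\log n\to\infty$ however slowly, then no prediction-preserving reduction to DNF exists. This remains true if the reduction may be uncomputable, may depend on the distribution of examples, and need only beat guessing by a constant. For $\log^5 n\le h(n)\le n^{1/4}$, an exact reduction with polynomially many variables needs $2^{\Omega(h(n)/\log^3 n)}$ terms, which is optimal up to a polylogarithmic factor in the exponent. Finally, for a fixed number of such clauses, each with a fixed number of closed recursive calls and with no bound on proof depth, a reduction to DNF exists exactly when there is only one clause or at most one call in all. The proofs build on two recent lower bounds connected with the Walsh–Hadamard matrix, and use no cryptographic or complexity assumption.

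## 1. Introduction

Many learnability results in *inductive logic programming* work by translation. Each example is replaced by a list of boolean features, chosen so that every possible target program becomes a small propositional formula. Džeroski, Muggleton, and Russell (1992) treated nonrecursive determinate clauses in this way. The subject of this paper is how much recursion such a translation can absorb.

Our starting point is the analysis of recursive programs by Cohen (1995a, 1995b). He showed that one constant-depth determinate clause with a constant number of closed recursive calls is learnable, and that two linear recursive clauses are as hard to predict as DNF. He also proved a partial converse. If all proofs have depth $O(\log n)$, then two linear clauses can be unfolded into polynomially many nonrecursive ones, and so into a small DNF formula (Cohen, 1995b, Theorem 7).

Corollary 10 and Table 1 of that paper list two linear clauses as equivalent to DNF without repeating the depth bound. It is natural to ask whether the bound is needed. Unfolding clearly fails on deeper proofs. However, a reduction is free to use features that have nothing to do with the literals of the program, so the failure of unfolding proves nothing.

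We show that no choice of features helps. For any depth bound $h$ with $h(n)/\log n\to\infty$, programs with two linear recursive clauses do not reduce to DNF, even approximately. As in Cohen's negative results, the background knowledge is worst-case. It follows that the equivalence in his Table 1, read as reducibility in both directions, is false without the depth bound. We do not refute the literal statement of his Corollary 10, which holds trivially if DNF is not predictable.

The proof uses the rigidity theorem of Cao, Qi, and Wang (2026). Applied directly, that theorem handles depths above $\log^3 n$. To reach $\log n$, we use the fact that two linear clauses can *evaluate* a DNF formula in logarithmic depth. The output of a supposed reduction can therefore be built into a new program and reduced again. Repeating this compresses the inner product function further than rigidity allows.

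Section 2 gives definitions and tools. Section 3 proves the threshold for two linear clauses, and a nearly tight bound on the number of terms needed by exact reductions at larger depths. Section 4 treats nonlinear recursion and proves the upper bounds. We then discuss related work, summarize, and conclude.

## 2. Background

Logarithms are to base two, and $d\ge1$ and $a\ge2$ are arbitrary constants.

### 2.1 Logic Programs

We use the framework of Cohen (1995b). Clauses contain no function symbols or constants, and all predicates have arity at most $a$. A *database* $DB$ is a finite set of ground facts. An *extended instance* is a pair $(f,D)$, where $f$ is a ground fact for the target predicate $p$ and the *description* $D$ is a finite set of ground facts. A program $P$ *covers* $(f,D)$ if $DB\wedge D\wedge P\vdash f$.

A variable of a body literal is an *input* if it occurs earlier in the clause, and an *output* otherwise. The *mode* of a literal records its predicate and which arguments are inputs ($+$) or outputs ($-$). A *declaration* gives the head predicate and a set of permitted modes.

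Databases and descriptions are subsets of a fixed set of facts $\mathcal F$. A mode is *determinate* if no two facts of $\mathcal F$ for that predicate agree on all the inputs. Our upper bounds hold for every $\mathcal F$. Our lower bounds use the single set $\mathcal F$ described in Section 3.1.

Head variables have depth zero. An output variable is one deeper than the deepest input of its literal. A literal for $p$ in a body is *recursive*, and it is *closed* if it has no outputs. In this paper all modes are determinate, all variables have depth at most $d$, and all recursive literals are closed.

A *shape* is a fixed tuple $\sigma=(\kappa_1,\dots,\kappa_m)$ of nonnegative integers. A nonempty program has shape $\sigma$ if its clauses can be given distinct numbers in $\{1,\dots,m\}$ so that clause $i$ has at most $\kappa_i$ recursive literals. Thus two linear recursive clauses have shape $(1,1)$, and a binary recursive clause with a base clause has shape $(2,0)$.

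The *depth of a proof* is the largest number of clause applications on a branch of its tree. Let $h$ be nonnegative and nondecreasing. We write $\mathrm{Prog}_h[\sigma]$ for the family of programs of shape $\sigma$ for which every proof of every instance $(f,D)$ has depth at most $h(|D|)$. We write $\mathrm{Prog}[\sigma]$ when there is no depth bound.

### 2.2 Reductions to DNF

A *setting of size $n$* for a family consists of:

- a database and a declaration, each of cardinality at most $n$;
- all programs of the family that obey the declaration and have at most $n$ body literals;
- all instances with $|D|\le n$.

A family is *DNF-reducible* if there is a constant $c$ with the following property. In every setting of size $n\ge2$, the instances can be mapped to assignments to at most $n^c$ variables so that each program agrees, on all instances, with some DNF formula of at most $n^c$ terms.

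This is the prediction-preserving reducibility of Pitt and Warmuth (1990), without the requirement that the instance mapping be efficient. Dropping that requirement strengthens our lower bounds, and the mappings in our upper bounds do run in polynomial time. The constant $c$ must serve all databases and declarations, as it must if the reduction is to give a uniform learning algorithm.

A family is *weakly DNF-reducible* if there are constants $c$ and $\gamma>0$ with the following property. In every setting of size $n\ge2$, and for every distribution on the instances, there is a mapping to at most $n^c$ variables under which each program agrees with probability at least $1/2+\gamma$ with a DNF formula of at most $n^c$ terms, or with the negation of one. Every DNF-reducible family is weakly DNF-reducible. We take $c$ to be a positive integer.

It is convenient to think of a boolean matrix $M$ whose rows are concepts and whose columns are instances. An *$(r,v)$-representation* of $M$ gives each column $y$ a set of features $B(y)\subseteq\{1,\dots,v\}$, and each row $x$ a list of terms $A_1(x),\dots,A_r(x)\subseteq\{1,\dots,v\}$, so that

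$$M(x,y)=1\iff A_i(x)\subseteq B(y)\text{ for some }i.$$

Both $r$ and $v$ can be increased freely. DNF formulas with at most $r$ terms over $v$ variables give an $(r,2v+1)$-representation: use a feature for each literal, and one feature that is never true to fill in missing terms. For a positive integer $s$, we say that $M$ has *cost $s$* if it has a $(2^s,2^s)$-representation.

### 2.3 Inner Product and Rigidity

Let $H_\ell(x,y)=(-1)^{x\cdot y}$ for $x,y\in\mathbb F_2^\ell$. We use the following case of Theorem 1.1 of Cao et al. (2026).

**Theorem 1 (Cao, Qi, and Wang)** *For $\ell\ge100$, every matrix over $\mathbb F_3$ of rank at most $2^{\sqrt\ell}$ differs from $H_\ell$ in more than a $1/512$ fraction of its entries.*

We will work with inner product extended by one extra bit on each side:

$$G_\ell\big((x,\alpha),(y,\beta)\big)=x\cdot y+\alpha+\beta \pmod 2 .$$

Every row of $G_\ell$ has equally many zeros and ones, and flipping $\alpha$ complements the matrix. Both $G_\ell$ and its complement have $(1,2^{\ell+1})$-representations, with one feature for each row.

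The *correlation* of two boolean matrices is the fraction of entries where they agree minus the fraction where they differ. An *$\eta$-approximator* of $G_\ell$ is a matrix whose correlation with $G_\ell$ has absolute value at least $\eta$.

The next two lemmas use standard methods. The first is random self-reduction, as in Alman and Williams (2017). The second is the argument of Razborov (1989), based on the polynomials of Razborov (1987) and Smolensky (1987).

**Lemma 2** *Suppose $G_\ell$ has an $\eta$-approximator of cost $s$. Let $0<\delta<1$ and $J=\lceil2\eta^{-2}\ln(1/\delta)\rceil$. Then for each bit $e$, some matrix of cost $2Js$ differs from $[G_\ell=e]$ in at most a $\delta$ fraction of its entries.*

**Proof:** Let $M$ be the approximator, and let $\pi_e$ be the fraction of ones of $M$ among the entries where $G_\ell=e$. The correlation is $\pi_1-\pi_0$. By flipping $\alpha$ if necessary, we may assume $\pi_1-\pi_0\ge\eta$.

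For $x_0,y_0\in\mathbb F_2^\ell$ and a bit $\omega$, permute the rows and columns by

$$(x,\alpha)\mapsto(x+x_0,\ \alpha+x\cdot y_0+x_0\cdot y_0+\omega),$$
$$(y,\beta)\mapsto(y+y_0,\ \beta+x_0\cdot y+\omega).$$

This preserves $G_\ell$. For uniform $(x_0,y_0,\omega)$, it sends any fixed entry to a uniform entry with the same value.

Take $J$ independently permuted copies of $M$, and output one when at least $J(\pi_0+\pi_1)/2$ of them do. By Hoeffding's inequality, each entry is wrong with probability at most $\exp(-J\eta^2/2)\le\delta$. Hence some choice of permutations errs on at most a $\delta$ fraction.

The result is a disjunction of at most $2^J$ conjunctions of copies. Multiplying out gives at most $2^J2^{Js}$ terms over $J2^s$ features, so it has cost $2Js$. This handles $e=1$, and flipping $\alpha$ handles $e=0$. ∎

**Lemma 3** *For every $\eta>0$ there is a $c_\eta>0$ such that, if $G_\ell$ has an $\eta$-approximator of cost $s$, then $s\ge c_\eta\ell^{1/4}$.*

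**Proof:** Since $s\ge1$, we may assume $\ell\ge100$. Apply Lemma 2 with $\delta=2^{-13}$, and restrict to $\alpha=\beta=0$. This gives a matrix $M$ of cost $t=O_\eta(s)$ that differs from $x\cdot y\bmod2$ on at most a $2^{-11}$ fraction.

Each matrix $z_{ij}(x,y)=[j\in A_i(x)]\,[j\notin B(y)]$ has rank at most one. Term $i$ is true exactly when all the $z_{ij}$ vanish.

Over $\mathbb F_3$, replace term $i$ by a product of $t+12$ factors $1-(\sum_j\xi_jz_{ij})^2$, with fresh uniform coefficients $\xi_j$ in each factor. At a given entry, the probability that some term is computed wrongly is at most $2^t3^{-t-12}\le2^{-12}$. Replace the disjunction of the terms by one minus a product of eight such factors in the terms. This adds error $3^{-8}<2^{-12}$.

For some choice of coefficients, the resulting matrix $M'$ differs from inner product on at most a $2^{-10}$ fraction. The rank of an entrywise product is at most the product of the ranks, so $M'$ has rank $2^{O(t^2)}$. Applying Theorem 1 to the matrix with entries $1-2M'(x,y)$ gives $t^2=\Omega(\sqrt\ell)$. ∎

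## 3. Programs With Two Linear Recursive Clauses

### 3.1 Emulating a Network

All our lower bounds use one construction. It extends the binary tree in Theorem 6 of Cohen (1995b), from which we also take the device of literals that are tested everywhere but can fail at only one node.

A *network* is a finite acyclic graph on a node set $U$, whose edges are given by partial functions *left*, *right* and *next*. It has a start node, and an accepting node with no successors. Its *height* is the largest number of nodes on a path. Each node $u$ has a *guard* $T_u$, which is a matrix with a $(1,v)$-representation:

$$T_u(x,y)=[A_u(x)\subseteq B_u(y)].$$

All guards have the same rows and columns. Constant guards are allowed.

Given $(x,y)$, each node receives a truth value $V(u)$. The accepting node is true, and an undefined successor counts as false. The other nodes follow one of three rules, according to the *type* of the network.

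| Type | Value of node $u$ |
|---|---|
| $(1,1)$ | $T_u\wedge\big(V(\mathit{left}\,u)\vee V(\mathit{right}\,u)\big)$ |
| $(2,0)$ | $\big(V(\mathit{left}\,u)\wedge V(\mathit{right}\,u)\big)\vee T_u$ |
| $(2,1)$ | $\big(V(\mathit{left}\,u)\wedge V(\mathit{right}\,u)\big)\vee\big(T_u\wedge V(\mathit{next}\,u)\big)$ |

The network *computes* the matrix of values of its start node. A setting *realizes* a matrix $F$ if rows can be mapped to its programs, and columns to its instances, so that $F$ records coverage.

**Lemma 4** *Let $F$ be computed by a network of type $\sigma$ with $|U|^2v\le n$ and height at most $h(n)$. Then $F$ is realized by a setting of size $12n$ for $\mathrm{Prog}_h[\sigma]$.*

**Proof:** The database contains the facts for *left*, *right* and *next*, and the fact $p(u)$ for the accepting node $u$. We also use unary predicates $\mathit{test}_{u,j}$ for $u\in U$ and $j\le v$, and predicates $\mathit{pad}_1,\dots,\mathit{pad}_n$ of arity zero. The three successor predicates have mode $(+,-)$. All arguments of the other predicates are inputs.

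Apart from $p$, we use fresh predicate symbols for each graph and each choice of $v$ and $n$. The set $\mathcal F$ consists of the successor facts of all these graphs, together with all facts for $p$ and for the *test* and *pad* predicates. Every declared mode is then determinate.

Column $y$ is mapped to $(p(\text{start}),D_y)$. The description $D_y$ contains every $\mathit{pad}_i$. It contains $\mathit{test}_{u,j}(u')$ for all $u,u'\in U$ and $j\le v$, except when $u'=u$ and $j\notin B_u(y)$.

For a row $x$, define

$$\mathrm{TEST}_x(X)\equiv\bigwedge_{u\in U}\ \bigwedge_{j\in A_u(x)}\mathit{test}_{u,j}(X),\qquad \mathrm{PAD}\equiv\bigwedge_{i=1}^n\mathit{pad}_i .$$

Given $D_y$, the conjunction $\mathrm{TEST}_x(u)$ holds exactly when $T_u(x,y)=1$. For type $(1,1)$, row $x$ is mapped to the program

$$p(X)\leftarrow\mathrm{PAD}\wedge\mathrm{TEST}_x(X)\wedge\mathit{left}(X,Y)\wedge p(Y),$$
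$$p(X)\leftarrow\mathrm{PAD}\wedge\mathrm{TEST}_x(X)\wedge\mathit{right}(X,Y)\wedge p(Y).$$

For the other two types, the first clause is

$$p(X)\leftarrow\mathrm{PAD}\wedge\mathit{left}(X,Y)\wedge\mathit{right}(X,Z)\wedge p(Y)\wedge p(Z).$$

For type $(2,0)$, the second clause is $p(X)\leftarrow\mathrm{PAD}\wedge\mathrm{TEST}_x(X)$. For type $(2,1)$, we append $\mathit{next}(X,Y)\wedge p(Y)$ to that clause.

By induction from the ends of the graph, $p(u)$ is provable exactly when $V(u)$ is true. The clauses are closed and have depth one. The database, declaration, programs and descriptions all have size at most $12n$.

It remains to check the depth bound for an arbitrary description $D\subseteq\mathcal F$. A proof that applies a clause needs all the *pad* facts, so $|D|\ge n$. Each recursive call follows an edge of the network. Hence the proof has depth at most $h(n)\le h(|D|)$. ∎

Write $G_\ell^{\oplus k}$ for the sum modulo two of $k$ copies of $G_\ell$ on separate blocks of inputs. The next lemma describes what a weak reduction does to such a sum.

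**Lemma 5** *Suppose a family is weakly DNF-reducible with constants $c$ and $\gamma$. Let $n\ge64$ be a power of two. Suppose a setting of size $12n$ realizes a matrix $F$ that differs from $G_\ell^{\oplus k}$ on at most a $\gamma/2$ fraction. Then $G_{k\ell}$ has a $(\gamma/2)$-approximator of cost $2c\log n$.*

**Proof:** Apply the reduction to the distribution induced by a uniform column. The resulting matrix agrees with $F$ on at least a $1/2+\gamma$ fraction, so its correlation with $G_\ell^{\oplus k}$ is at least $\gamma$.

Some of its rows are DNF formulas, and the rest are negations of DNF formulas. One of these two groups contributes at least $\gamma/2$ to the correlation. Keep the formulas of that group, without their negations, and set the other rows to zero. Constant rows contribute nothing, because the rows of $G_\ell^{\oplus k}$ are balanced. The correlation therefore has absolute value at least $\gamma/2$. The numbers of terms and features are at most $2(12n)^c+1\le n^{2c}$.

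By averaging, we can fix the extra bits $\alpha$ and $\beta$ of blocks $2,\dots,k$ without lowering the absolute correlation. What remains of $G_\ell^{\oplus k}$ is $G_{k\ell}$ or its complement. ∎

Finally, a linear network can combine $k$ DNF formulas with only a $k$-fold increase in size and height.

**Lemma 6** *Let $M_0$ and $M_1$ be matrices with the same rows and columns, each having a $(2^t,v)$-representation. Then*

$$F(x_1\dots x_k,\ y_1\dots y_k)=\bigvee_{e_1+\dots+e_k\ \mathrm{odd}}\ \ \bigwedge_{i=1}^kM_{e_i}(x_i,y_i)$$

*is computed by a network of type $(1,1)$ with at most $k2^{t+3}$ nodes, $v$ features per guard, and height at most $k(t+2)+1$.*

**Proof:** For each $i\le k$ and each bit $\pi$, take a complete binary tree with root $[i,\pi]$ and $2^{t+1}$ leaves. Index the leaves by pairs $(e,j)$, where $e$ is a bit and $j\le2^t$. Internal nodes have true guards. The guard of leaf $(e,j)$ is the $j$-th term of $M_e$, applied to $(x_i,y_i)$. Both successors of that leaf are $[i+1,\pi+e\bmod2]$.

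The start node is $[1,0]$, and the accepting node is $[k+1,1]$. The node $[k+1,0]$ has no successors. A path to the accepting node on which all guards hold is precisely a choice of bits $e_i$ with odd sum, together with a true term of each $M_{e_i}(x_i,y_i)$. Each tree has $2^{t+2}-1$ nodes and $t+2$ levels, which gives the bounds. ∎

### 3.2 The Logarithmic Bound Is Optimal

We can now prove the main result.

**Theorem 7** *If $h(n)/\log n\to\infty$, then $\mathrm{Prog}_h[(1,1)]$ is not weakly DNF-reducible. Hence it has no prediction-preserving reduction to DNF or to CNF.*

**Proof:** Suppose the family is weakly DNF-reducible with constants $c$ and $\gamma$. For an integer $k\ge2$, put

$$\eta=\frac\gamma2,\qquad\delta=\frac\gamma{4k},\qquad J=\lceil2\eta^{-2}\ln(1/\delta)\rceil,\qquad K=16cJ .$$

Since $K=O(\log k)$, we can fix a constant $k$ with $K\le k^{1/5}$.

Next fix an integer $s_0\ge2$ so large that every integer $t\ge s_0$ satisfies

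$$k^22^{3t+6}\le2^{4t}\qquad\text{and}\qquad k(t+2)+1\le h(2^{4t}).\tag{1}$$

The second condition is the only place where the growth of $h$ is used.

We claim that for every $\ell$ and every $s\ge s_0$:

> If $G_\ell$ has an $\eta$-approximator of cost $s$, then $G_{k\ell}$ has an $\eta$-approximator of cost $Ks$.

To prove the claim, let $t=2Js$. Lemma 2 gives matrices $M_0$ and $M_1$ of cost $t$ such that $M_e$ differs from $[G_\ell=e]$ on at most a $\delta$ fraction. Form the matrix $F$ of Lemma 6. It equals $G_\ell^{\oplus k}$ whenever $M_0$ and $M_1$ are correct on all $k$ blocks. Its error is therefore at most $2k\delta=\gamma/2$.

Let $n=2^{4t}$. By (1), the network for $F$ has $|U|^2v\le n$ and height at most $h(n)$. By Lemma 4, $F$ is realized by a setting of size $12n$. Lemma 5 now gives an $\eta$-approximator of $G_{k\ell}$ of cost $2c\log n=8ct=Ks$. This proves the claim.

The matrix $G_1$ has cost $2$, and hence cost $s_0$. Applying the claim $i$ times gives an $\eta$-approximator of $G_{k^i}$ of cost $K^is_0$. By Lemma 3,

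$$c_\eta k^{i/4}\le K^is_0\le k^{i/5}s_0\qquad\text{for every }i.$$

This is false for large $i$. ∎

### 3.3 The Number of Terms

Theorem 7 says that polynomially many terms are not enough. For deeper proofs we can say almost exactly how many an exact reduction needs.

**Theorem 8** *Fix $c$, and suppose $\log^5n\le h(n)\le n^{1/4}$ for all large $n$. Then for all large $n$ there is a setting of size $12n$ for $\mathrm{Prog}_h[(1,1)]$ with the following property. Under any mapping of instances to at most $n^c$ variables, some program agrees exactly with no DNF formula of fewer than $2^{\Omega(h(n)/\log^3n)}$ terms. The implied constant depends only on $c$.*

The proof of Lemma 3 would give only $2^{\Omega(\sqrt{h(n)/\log n})}$ terms. Instead of approximating the whole formula, we will show that each single term has exponentially small correlation with inner product.

This needs a second external result. A *placed tensor* is a complex tensor with a finite-dimensional factor at each of finitely many points of the plane, called *sites*. Factors at the same site are merged. A *wire with $\rho$ labels* is the tensor $\sum_{i=1}^\rho\mathbf e_i\otimes\mathbf e_i$ placed on two sites.

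An operator on $\mathbb C^N\otimes\mathbb C^N$ is placed *on a rectangle* by putting its two inputs at the upper corners, and each output at the corner below the corresponding input.

The following statement is taken from Wunderlich (2026, Section 3), who derives it from work of OpenAI. Part 4 is the case of his Lemma 3.1 with no modular error.

**Theorem 9 (OpenAI; Wunderlich)** *There is a function $\mathcal P$ on placed tensors, with $\mathcal P(0)=-\infty$, that has these properties.*

1. *A wire of length $\lambda$ with $\rho$ labels has value $\lambda\log\rho$. Also, $\mathcal P(S\otimes S')\le\mathcal P(S)+\mathcal P(S')$.*
2. *Linear maps at individual sites, including contractions at a site, do not increase $\mathcal P$. One-dimensional factors and nonzero scalar multiples do not change it.*
3. *If $S_1,\dots,S_q$ have the same sites and format, and the convex hull of the sites has perimeter $2\Delta>0$, then $\mathcal P(\sum_iS_i)\le\max_i\mathcal P(S_i)+\Delta\log q$.*
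4. *Let $N=2^\ell$ with $\ell\ge1$, and let $Y$ exchange the two factors of $\mathbb C^N\otimes\mathbb C^N$. Suppose $X$ has entries in $2^{-6\ell}\mathbb Z$, and $\|X-Y\|_F\le N/64$ in Frobenius norm. Then, on a rectangle of height $3$ and width $0<w\le1$,*
$$\mathcal P(X)\ge2\ell\sqrt{9+w^2}-32 .$$

**Lemma 10** *Let $T$ be a matrix on $\mathbb F_2^\ell\times\mathbb F_2^\ell$ with a $(1,v)$-representation. Let $\Lambda=\lfloor\log v\rfloor+1$, and let $\mu$ be the average of $H_\ell(x,y)T(x,y)$. Then*

$$|\mu|\le2^{23}\,\ell\cdot2^{-10^{-7}\ell/\Lambda^4}.$$

**Proof of lemma:** Put

$$g=\left\lfloor\frac{\ell}{(168\Lambda^2)^2}\right\rfloor,\qquad w=\sqrt{\frac g{4\ell}}\le\frac1{336\Lambda^2}.$$

The bound is trivial if $g=0$ or $\mu=0$, so assume otherwise.

*Step 1: $T$ is a low-rank matrix plus a very sparse one.* We use the real probabilistic polynomial of Beigel, Reingold, and Spielman (1991) and Tarui (1993). As in Lemma 3, $T$ is one exactly where $v$ boolean matrices $z_1,\dots,z_v$ of rank at most one all vanish.

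For each $i=1,\dots,\Lambda$, choose $4g$ independent sets $S\subseteq\{1,\dots,v\}$, each containing every element independently with probability $2^{-i}$. Let $L$ be the entrywise product of all the factors $1-\sum_{j\in S}z_j$. Each factor has rank at most $v+1\le2^\Lambda$, so $L$ has rank at most $2^{4g\Lambda^2}$.

Where $T=1$ we have $L=1$. Suppose instead that $\nu\ge1$ of the $z_j$ are one, and take $i$ with $2^{i-1}\le\nu<2^i$. A factor chosen at this rate vanishes with probability

$$\nu2^{-i}(1-2^{-i})^{\nu-1}>1/6 .$$

So $L$ is nonzero at this entry with probability at most $(5/6)^{4g}\le2^{-g}$. We can therefore fix a decomposition $T=L+E$ in which $E$ has at most $2^{2\ell-g}$ nonzero entries.

*Step 2: translates of $T$ approximate $H_\ell$.* For uniform $x_0$ and $y_0$, consider the signed translate

$$T'(x,y)=(-1)^{x_0\cdot y+x\cdot y_0+x_0\cdot y_0}\,T(x+x_0,y+y_0).$$

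Its expectation is $\mu H_\ell(x,y)$, and it has a decomposition with the same bounds as $T$.

Let $j$ be the least integer with $2^j\ge2^{22}\ell/|\mu|$. If $j>\ell$, then $|\mu|\le2^{23}\ell2^{-\ell}$ and we are done. So assume $j\le\ell$. Put $q=\lceil2^j/|\mu|\rceil$, so that

$$q\le2^{j+1}/|\mu|\le2^{24}\ell/\mu^2 .$$

Let $R$ be $\mathrm{sign}(\mu)\,2^{-j}$ times the sum of $q$ independent translates. The mean of each entry of $R$ is within $2^{-j}\le1/512$ of the entry of $H_\ell$. By Hoeffding's inequality, the entry deviates from its mean by more than $1/512$ with probability at most

$$2\exp\left(-\frac{2^{2j-18}}{2q}\right)\le2\exp(-4\ell).$$

There are $4^\ell$ entries. Hence we can fix $R$ so that every entry is within $1/256$ of $H_\ell$. Its entries lie in $2^{-\ell}\mathbb Z$.

*Step 3: $R$ has small value.* For a matrix $M$, let $C(M)$ be the diagonal operator that multiplies the basis vector $(x,y)$ by $M(x,y)$. Place it on any rectangle of height $1$ and width $w$.

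Suppose $L(x,y)=\sum_{i=1}^\rho\phi_i(x)\psi_i(y)$. Send $x$ and $y$ along the two vertical sides, and $i$ along the top side. Local maps at the upper corners insert $\phi_i(x)$ and $\psi_i(y)$. By parts 1 and 2 of Theorem 9,

$$\mathcal P(C(L))\le2\ell+4wg\Lambda^2 .$$

For $E\ne0$, put a vertical wire of length $1/2$ at the center of the rectangle, with one label for each nonzero entry $(x,y)$. Join each of its ends to the two nearer corners by wires with $2^\ell$ labels. At each end, apply the linear functional that checks that these two labels are $x$ and $y$. At the upper end, also multiply by $E(x,y)$. This produces $C(E)$, so

$$\mathcal P(C(E))\le\frac{2\ell-g}2+4\ell\sqrt{\frac1{16}+\frac{w^2}4}\le2\ell-\frac g2+2\ell w^2=2\ell .$$

The operator $C(R)$ is a scalar multiple of a sum of $2q$ operators of these two kinds. The half-perimeter of the rectangle is at most $2$, so part 3 gives

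$$\mathcal P(C(R))\le2\ell+4wg\Lambda^2+2\log(2q).\tag{2}$$

*Step 4: three copies of $R$ nearly exchange two registers.* Let $W=2^{-\ell/2}H_\ell$, which is orthogonal, and define

$$X_1=(I\otimes W)\,C(R)\,(I\otimes W),\qquad X_2=(W\otimes I)\,C(R)\,(W\otimes I),\qquad X=X_1X_2X_1 .$$

If $R$ were $H_\ell$, then $X_1$ would send $(x,y)$ to $(x,x+y)$, and $X_2$ would send $(x,y)$ to $(x+y,y)$. The product $X$ would then be $Y$.

Each actual factor is within $1/256$ of its ideal in operator norm. Hence $X$ is within $(1+1/256)^3-1<1/64$ of $Y$ in operator norm, and so $\|X-Y\|_F\le2^\ell/64$. Each factor has entries in $2^{-2\ell}\mathbb Z$, so $X$ has entries in $2^{-6\ell}\mathbb Z$.

The maps $W$ act at single sites. Stacking three rectangles and contracting at their shared corners shows that $\mathcal P(X)$ is at most three times the right side of (2). On the other hand, part 4 gives

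$$\mathcal P(X)\ge6\ell+\frac{2\ell w^2}7-32=6\ell+\frac g{14}-32 .$$

Since $12wg\Lambda^2\le g/28$, we conclude that

$$\frac g{28}\le6\log(2q)+32\le182+6\log\ell+12\log\frac1{|\mu|}.$$

Thus $|\mu|\le2^{16}\sqrt\ell\,2^{-g/336}$. The lemma follows because $336\cdot168^2<10^7$. ∎

**Proof of Theorem 8:** Let $k=\lfloor(h(n)-1)/2\rfloor$ and $b=\lfloor(\log n)/4\rfloor$. Apply Lemma 6 with $M_e=[G_b=e]$, $t=0$ and $v=2^{b+1}$. The network computes $G_b^{\oplus k}$ exactly. Its height is at most $2k+1\le h(n)$, and $|U|^2v\le32n^{3/4}\le n$ for large $n$. Take the setting given by Lemma 4.

Suppose that every program agrees with a DNF formula of at most $r$ terms. Setting all extra bits to zero gives an $(r,2n^c+1)$-representation of inner product on $\ell=kb$ bits.

At least a quarter of the entries of inner product are ones. So for some $i$, the matrix $T(x,y)=[A_i(x)\subseteq B(y)]$ is one on at least a $1/(4r)$ fraction of all entries. On each of these entries $H_\ell=-1$, and hence $|\mu|\ge1/(4r)$. By Lemma 10,

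$$\log r\ge10^{-7}\ell/\Lambda^4-\log\ell-25 .$$

Here $\ell=\Theta(h(n)\log n)$ and $\Lambda=O(\log n)$. The first term is $\Omega(h(n)/\log^3n)$. It dominates the others, which are $O(\log n)$. ∎

## 4. Other Classes of Recursive Programs

### 4.1 A Binary Recursive Clause Plus a Second Clause

Table 1 of Cohen (1995b) marks two classes as at least as hard as DNF, and gives no upper bound for either. They are a nonlinear recursive clause with a base clause, and a constant number of nonlinear recursive clauses. Neither class reduces to DNF, even when proofs are shallow.

**Theorem 11**

1. *If $h(n)/\log^3n\to\infty$, then $\mathrm{Prog}_h[(2,0)]$ is not weakly DNF-reducible.*
2. *If $h(n)-6\log\log n\to\infty$, then $\mathrm{Prog}_h[(2,1)]$ is not weakly DNF-reducible.*

**Proof:** Let $k$ be a power of two. We first build networks of both types for $G_b^{\oplus k}$, with $O(k)$ nodes and $v=2^{b+1}$. Write $g_i$ for the value of $G_b$ on block $i$.

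For type $(2,0)$, take nodes $[i,\pi]$ with false guards, for $i\le k+1$ and each bit $\pi$. For $i\le k$, the two successors of $[i,\pi]$ are new nodes $[i,\pi,0]$ and $[i,\pi,1]$. The node $[i,\pi,e]$ has guard $[g_i\ne e]$, and both of its successors are $[i+1,\pi+e\bmod2]$. Then $[i,\pi]$ has the same value as $[i+1,\pi+g_i\bmod2]$. Start at $[1,0]$ and accept at $[k+1,1]$. The height is $2k+1$.

In type $(2,1)$, there are three kinds of node:

- A node with *next* undefined is an AND gate.
- A node with *left* equal to *right* and a true guard is an OR gate.
- A node whose only edge is a *next* edge to the accepting node evaluates its guard.

Use the last kind to compute $[g_i=0]$ and $[g_i=1]$. Then combine the blocks in a balanced binary tree, computing at each vertex both "the sum is even" and "the sum is odd". Each of these is an OR of two ANDs of values from the level below. The height is $2\log k+2$.

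Now suppose either family is weakly DNF-reducible with constants $c$ and $\gamma$. Choose a constant $K\ge1$ with $c_{\gamma/2}K^{1/4}>8c$. For large $b$, let $n=2^{4b}$, and let $k$ be a power of two with $Kb^3\le k<2Kb^3$.

The relevant network has $|U|^2v\le n$, and its height is at most $h(n)$ by hypothesis. By Lemmas 4 and 5, $G_{kb}$ has a $(\gamma/2)$-approximator of cost $8cb$. But Lemma 3 requires cost at least $c_{\gamma/2}K^{1/4}b>8cb$. ∎

### 4.2 Upper Bounds

The following upper bounds are routine extensions of Cohen's normal form and unfolding arguments (Cohen, 1995a, 1995b). We include them to show how close the lower bounds come.

**Theorem 12** *Let $\sigma=(\kappa_1,\dots,\kappa_m)$ and $\kappa=\max_i\kappa_i$.*

1. *If $\kappa\le1$ and $h(n)=O(\log n)$, then $\mathrm{Prog}_h[\sigma]$ is DNF-reducible.*
2. *If $\kappa\ge2$ and $h(n)\le\log_\kappa\log n+O(1)$, then $\mathrm{Prog}_h[\sigma]$ is DNF-reducible.*
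3. *If $m=1$ or $\sum_i\kappa_i\le1$, then $\mathrm{Prog}[\sigma]$ is DNF-reducible.*
4. *If $\kappa\le1$, then each setting of size $n$ for $\mathrm{Prog}_h[\sigma]$ reduces exactly to DNF with $n^{O(1)}$ variables and $n^{O(h(n)+1)}$ terms.*

*In each case the instance mapping runs in polynomial time.*

**Proof:** Given an instance, each output position of each mode defines a partial function of the inputs, by lookup in $DB\cup D$. Every variable of a clause therefore has a *name*: an expression of depth at most $d$, built from these functions and the argument positions of the head. There are $n^{O(1)}$ names. At a ground goal, each name has at most one value.

A *test* says that certain names are defined and that their values satisfy a given predicate, or are equal. There are $n^{O(1)}$ tests. Matching the head and the nonrecursive literals of a clause amounts to a conjunction of tests.

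Each recursive literal is described by a tuple of names. A *wiring* lists these tuples for all clauses. Since $\sigma$ is fixed, there are $n^{O(1)}$ wirings. There are also only $n^{O(1)}$ ground goals over the constants of the instance and the database.

An *address* is a sequence of recursive calls, each given by a clause and one of its recursive literals. For a fixed wiring and instance, an address leads from $f$ to at most one goal. For each wiring and each address of length at most $h(n)$, introduce variables saying that:

- the goal at this address exists and lies in $DB\cup D$;
- the goal at this address exists and passes a given test.

When $h(n)=O(\log n)$, there are polynomially many such variables.

A *skeleton* is a tree whose nodes are labeled either by a clause, with one child for each of its recursive literals, or as a fact, with no children. A skeleton describes a valid proof exactly when one conjunction of our variables holds. The program is the disjunction of these conjunctions.

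If $\kappa\le1$, there are at most $(m+1)^{h(n)}$ skeletons of depth at most $h(n)$. If $\kappa\ge2$, the number $N_i$ of skeletons of depth at most $i$ satisfies $N_0=1$ and $N_{i+1}\le(m+1)N_i^\kappa$. Hence $\log N_i=O(\kappa^i)$. This proves parts 1 and 2.

If $\sum_i\kappa_i\le1$, the addresses form a single chain. A shortest proof repeats no goal, so it has polynomial depth. A skeleton is determined by its length and its last label, so polynomially many addresses and skeletons suffice.

If $m=1$, explore the goals reachable from $f$ under a wiring, stopping at members of $DB\cup D$. Call the other goals reached *open*. The instance is covered exactly when the calls from open goals are all defined and form no cycle, and every test of the clause holds at every open goal. For each wiring, use one variable for the first condition and one for each test. A single term then suffices. This proves part 3.

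For part 4, number the ground goals. Use variables saying that a goal is $f$, that a goal lies in $DB\cup D$, that a goal passes a test, and that a tuple of names leads from one goal to another. Use one term for each sequence of at most $h(n)$ clauses together with the goals visited. ∎

Combining the upper and lower bounds gives the following.

**Corollary 13** *For a shape $\sigma=(\kappa_1,\dots,\kappa_m)$, the family $\mathrm{Prog}[\sigma]$ is DNF-reducible if and only if $m=1$ or $\sum_i\kappa_i\le1$.*

*Suppose further that every $\kappa_i\le1$, that at least two of them equal one, and that $h(n)/\log n$ is either bounded or tends to infinity. Then $\mathrm{Prog}_h[\sigma]$ is DNF-reducible if and only if $h(n)=O(\log n)$.*

*Both statements also hold for weak DNF-reducibility.*

**Proof:** If $m\ge2$ and $\sum_i\kappa_i\ge2$, then the programs of shape $\sigma$ include all those of shape $(1,1)$ or all those of shape $(2,0)$. Now apply Theorems 7, 11 and 12. ∎

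## 5. Related Work

The closest work on logic programs is Cohen (1995b). It gives the reduction from DNF to two linear clauses and the converse for logarithmic depth. It contains no result excluding a reduction.

Since then, DNF itself has been shown hard to predict under assumptions about random constraint satisfaction (Daniely & Shalev-Shwartz, 2016), local pseudorandom generators (Daniely & Vardi, 2021), and learning with errors (Vardi, 2026). Under those assumptions, all of Cohen's DNF-hard classes are unpredictable. Those results do not say whether the classes reduce to DNF.

Unconditional limits on feature mappings have long been known when the target class is halfspaces (Ben-David, Eiron, & Simon, 2002; Forster, 2002). For DNF, the corresponding measure is essentially the second level of the communication hierarchy of Babai, Frankl, and Simon (1986). Explicit lower bounds for it remained open for decades; see Filmus, Ishai, Kaplan, and Kindler (2020).

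Cao et al. (2026) proved that inner product lies outside the whole hierarchy, using a geometric method due to OpenAI. Kominers and Thaler also proved this separation; see the account by Wunderlich (2026). Lemma 3 is a direct consequence of that work, and Theorem 11 is a direct application of Lemma 3.

Theorem 7 needs the further step of composing the reduction with itself. The general idea of strengthening a lower bound through self-reducibility is familiar from Allender and Koucký (2010). Here it is made possible by Cohen's tree construction, which evaluates a DNF formula in logarithmic depth.

The constructions in Steps 2 to 4 of Lemma 10 follow Wunderlich (2026), who credits parts of them to Alman and Williams, to Kominers and Thaler, and to OpenAI. He uses a rectangle of width about $\ell^{-1/2}$ to rule out constant correlation. We apply them to a single term, with exponentially small approximation error and width about $1/\log^2v$. This is what makes the exponent nearly linear in $\ell$.

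Theorems 1 and 9 come from recent preprints, and we have used them as stated there. Theorems 7 and 11 depend only on the first, and Theorem 8 only on the second.

## 6. Summary

Table 1 collects the results on reducibility. In every row, the clauses are constant-depth and determinate, recursion is closed, and the shape is fixed.

| Program class | Reduces to DNF if | Does not reduce, even weakly, if |
|---|---|---|
| One clause, or at most one recursive literal in all | always | never |
| Linear, with at least two recursive clauses | $h=O(\log n)$ | $h/\log n\to\infty$ |
| At least two recursive clauses, with up to $\kappa\ge2$ calls per clause | $h\le\log_\kappa\log n+O(1)$ | $h-6\log\log n\to\infty$ |
| One clause with $\kappa\ge2$ calls, plus base clauses | $h\le\log_\kappa\log n+O(1)$ | $h/\log^3n\to\infty$ |

Table 1: Reducibility to DNF as a function of the proof depth $h=h(n)$

The threshold in the second row is sharp. The threshold in the third row is located up to a constant factor. In the last row, a gap remains.

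For two linear clauses, with $\log^5n\le h\le n^{1/4}$ and polynomially many variables, the number of terms needed by an exact reduction lies between $2^{\Omega(h/\log^3n)}$ and $2^{O(h\log n)}$.

## 7. Conclusions

Cohen reduced shallow two-clause linear programs to DNF by the most direct method available, writing one term for each possible proof. We have shown that no polynomial-size translation handles any depth bound that outgrows his. Thus the two classes that he listed as equivalent to DNF are different under prediction-preserving reductions. A linear recursive clause with a base clause is equivalent to DNF, while two linear recursive clauses lie strictly above it.

These results concern translations of examples and concepts. They do not exclude a learner that uses a DNF algorithm in some other way, for example by calling it many times.

Several quantitative questions also remain. We have not treated depth bounds for which $h(n)/\log n$ is unbounded but does not tend to infinity. We do not know whether the factor $\log^3n$ in Theorem 8 can be removed. Finally, the threshold for one binary recursive clause with a base clause is known only to lie between $\log\log n$ and $\log^3n$.
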